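# Sharp Weight Decay Thresholds for the Lion Optimizer in Centralized and Distributed Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much weight decay the Lion optimizer can use while still approaching stationary points of an unconstrained smooth objective. Existing rates require the total decay $\kappa=\eta\lambda T$ to stay below $\log 2$, where $\eta$ is the learning rate, $\lambda$ is the decay parameter and $T$ is the number of iterations. First, we show that with $n$ nodes in dimension $d$, the average $\ell_1$ gradient norm is $\mathcal O(\sqrt d\,e^{\kappa}\max\{(nT)^{-\alpha},T^{-1/2}\})$. Here $\alpha=1/4$ for Lion and $\alpha=1/3$ for Lion with variance reduction. We then prove lower bounds that hold for every tuning and match these rates up to a factor $\mathcal O(\kappa)$. Thus convergence has a sharp threshold at $\kappa_*=\min\{\alpha\log(nT),\frac12\log T\}$, beyond which the average gradient norm can be $\Omega(\sqrt d)$. The proof shows that unbiased gradients can make Lion ascend the objective on any slope up to the order of its convergence rate. Finally, we show that lowering $\lambda$ by an arbitrarily small fixed fraction over the run, or using unbiased signs, makes the dependence on $\kappa$ polynomial.

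## 1 Introduction

Lion (Chen et al., 2023) combines the sign of a momentum estimator with decoupled weight decay. We consider it on the problem

$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$

where $f$ is smooth, possibly non-convex, and accessed through stochastic gradients. Performance is measured by the usual criterion

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_1 .$$

Jiang and Zhang (2025) prove $\mathcal E_T=\mathcal O(\sqrt d\,(nT)^{-1/4})$ for Lion on $n$ nodes, and $\mathcal O(\sqrt d\,(nT)^{-1/3})$ with variance reduction. They do not need $f$ to be coercive, but they need $\kappa=\eta\lambda T\le 1/2$. Yu et al. (2026) relax this to $\eta\lambda\le1-2^{-1/T}$, which still forces $\kappa<\log2$. The restriction is substantial. For example, $\eta=10^{-4}$, $\lambda=1$ and $T=10^5$ give $\kappa=10$.

We ask what happens for larger $\kappa$, and where convergence ends. Weight decay confines Lion to the box $\|x\|_\infty\le1/\lambda$ (Chen et al., 2024), but this does not settle the question. For a given $\kappa$, one may enlarge the box by raising $\eta$, and may then retune both momentum parameters. A lower bound has to defeat all of these choices.

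Our contributions are the following.

- We determine the cost of constant weight decay. The known rates are multiplied by $e^\kappa$, and no tuning improves on this by more than a factor $\mathcal O(\kappa)$.
- We locate the threshold for convergence. On one node it is $\frac14\log T$ for Lion and $\frac13\log T$ with variance reduction. Additional nodes raise it, but never above $\frac12\log T$.
- We give two ways to avoid the exponential factor. In particular, lowering $\lambda$ by one percent over the run replaces $e^\kappa$ by $\mathcal O(1+\kappa)$.

## 2 Related work

We review results on weight decay in Lion, and then the lower bounds closest to ours.

### 2.1 Lion and weight decay

Chen et al. (2024) show that Lion and its generalizations solve constrained or regularized problems. Dong et al. (2024) bound a KKT residual on the box, and Sfyraki and Wang (2025) bound the Frank–Wolfe gap. These measures can vanish at boundary points with large gradients, so they do not control $\mathcal E_T$. The guarantees of Jiang and Zhang (2025) and Yu et al. (2026) keep the iterates within a fixed fraction of the box. Without weight decay, Jiang, Li and Zhang (2026) obtain the variance-reduced rate with compressed messages.

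Apte (2026) observes that constant decay misses a minimizer outside the constraint set. For SGD and Muon, that work proves asymptotic guarantees when $\lambda$ is proportional to a vanishing learning rate, a rule also proposed by Defazio (2025). Chen et al. (2025) instead apply decay only to selected coordinates. Our schedule keeps the learning rate constant and the decay almost constant.

### 2.2 Lower bounds for stochastic and sign-based methods

The lower bounds of Arjevani et al. (2023) hold for all algorithms, in a dimension that grows polynomially with $T$. They cannot detect the effect of weight decay. Drori and Shamir (2020) build hard functions around the trajectory of SGD. Closest in method, Tao et al. (2026) prove a fixed-dimension $T^{-1/4}$ lower bound for SignSGD with momentum, choosing an instance for each regime of step size and momentum. We also divide the tunings into regimes, and we treat weight decay, two momentum parameters, variance reduction and multiple nodes.

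The idea that rare large gradients can send an adaptive or sign-based method uphill appears in Reddi et al. (2018) and Karimireddy et al. (2019). Two of our six constructions are quantitative versions of it.

## 3 Convergence analysis with constant weight decay

We first state the setting, and then extend the known upper bounds to large $\kappa$.

### 3.1 Problem setup and assumptions

Let $f=\frac1n\sum_{j=1}^nf_j$, so that $n=1$ is the centralized case. Samples are independent across nodes and iterations, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1** (Smoothness). $\|\nabla f_j(x)-\nabla f_j(x')\|\le L\|x-x'\|$.

**Assumption 2** (Average smoothness). $\mathbb E\|\nabla f_j(x;\xi)-\nabla f_j(x';\xi)\|^2\le L^2\|x-x'\|^2$.

**Assumption 3.** $\mathbb E\nabla f_j(x;\xi)=\nabla f_j(x)$ and $\mathbb E\|\nabla f_j(x;\xi)-\nabla f_j(x)\|^2\le\sigma^2$.

**Assumption 4.** $f(x_1)-\inf f\le\Delta_f$.

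We always impose Assumptions 1, 3 and 4, and add Assumption 2 for variance reduction. Upper bounds treat $L,\sigma,\Delta_f$ as constants.

### 3.2 Algorithm and convergence rates

The local momentum recursions are linear, so we state the algorithm for their averages. Write $\hat g_t(x)=\frac1n\sum_j\nabla f_j(x;\xi_t^j)$. The first estimate $\hat g_1$ may use any batch size $B_0\ge1$ per node. We set $\operatorname{sign}(0)=0$.

> **Algorithm 1: Lion and Lion-VR**
>
> Start from $x_1=0$ and $v_1=m_1=\hat g_1(x_1)$. For $t=1,\dots,T$:
>
> 1. If $t\ge2$, let $c_t=\hat g_t(x_t)-\hat g_t(x_{t-1})$ and compute
>    $$v_t=(1-\beta_1)(m_{t-1}+\chi_1c_t)+\beta_1\hat g_t(x_t),$$
>    $$m_t=(1-\beta_2)(m_{t-1}+\chi_2c_t)+\beta_2\hat g_t(x_t).$$
> 2. Set $x_{t+1}=x_t-\eta(\operatorname{sign}(v_t)+\lambda x_t)$.

Lion is the case $(\chi_1,\chi_2)=(0,0)$. The name Lion-VR covers both $(0,1)$ and $(1,1)$. These are the centralized and distributed variants of Jiang and Zhang (2025), based on STORM (Cutkosky and Orabona, 2019).

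For Lion, let $\alpha=1/4$ and $\nu=\min\{n,T\}$. For Lion-VR, let $\alpha=1/3$ and $\nu=\min\{n,\sqrt T\}$. Define

$$\varepsilon=(\nu T)^{-\alpha}=\max\{(nT)^{-\alpha},T^{-1/2}\},\qquad \kappa_*=\log\frac1\varepsilon,\qquad q=\eta\lambda=\frac\kappa T .$$

Our upper bounds for Algorithm 1 use the tuning

$$\eta=\frac1{\sqrt d\,\varepsilon T},\qquad\beta_2=\nu\varepsilon^2,\qquad 0<\beta_1\le\sqrt{\beta_2}.\tag{2}$$

**Lemma 1.** *Run Algorithm 1 with tuning (2) and decay parameter $\lambda_t\ge0$ at step $t$. If $\lambda_t\|x_t\|_\infty\le1-\mu$ always holds for some $\mu>0$, then $\mathcal E_T=\mathcal O(\sqrt d\,\varepsilon/\mu)$.*

**Theorem 1.** *With tuning (2) and constant decay satisfying $0\le\kappa\le\sqrt T/2$, Algorithm 1 ensures*

$$\mathcal E_T=\mathcal O\big(\sqrt d\,e^{\kappa}\varepsilon\big).$$

**Remark:** The proof is the standard one, with the distance to the boundary of the box made explicit. It multiplies every error term by $e^\kappa$, including the noise. Our main result is that this loss is real.

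## 4 Lower bounds and the convergence threshold

We state the lower bounds and then describe the instances. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $q_0>0$ is a sufficiently small absolute constant.

### 4.1 Main results

Let $k=\min\{n,\lceil\log_2T\rceil\}$ for Lion, and $k=1$ for Lion-VR.

**Condition 1.** We have $1/2\le\kappa\le q_0T$ and $d\ge3k$. For Lion, $\kappa$ is also rational or transcendental.

**Theorem 2.** *Fix any $\eta,\lambda>0$, $\beta_1,\beta_2\in(0,1]$ and $B_0\ge1$ such that Condition 1 holds. There is an instance with identical nodes and $L=\sigma=\Delta_f=1$ on which Algorithm 1 has*

$$\mathcal E_T\gtrsim\frac{\sqrt d}{\kappa}\min\{1,e^\kappa\varepsilon\}.$$

**Remark:** For $\kappa\le\kappa_*$, Theorems 1 and 2 differ by a factor $\mathcal O(\kappa)=\mathcal O(\log T)$. At $\kappa=1/2$ they match up to constants, so the four uncompressed rates of Jiang and Zhang (2025) cannot be improved by retuning.

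**Theorem 3.** *In the setting of Theorem 2, suppose that $\kappa\ge\kappa_*+1$. Then there is such an instance with*

$$\mathcal E_T\gtrsim\sqrt d\,\Big(1-\frac{\kappa_*}{\kappa}\Big).$$

**Remark:** Fix $\theta\in(0,1)$. If $\kappa\le(1-\theta)\kappa_*$, then tuning (2) gives $\mathcal E_T=\mathcal O(\sqrt d\,\varepsilon^\theta)$. If $\kappa\ge(1+\theta)\kappa_*$ and $T$ is large, then under Condition 1 every tuning has worst-case error $\Omega(\theta\sqrt d)$. Coercivity does not help, because adding the squared distance to the box makes the objective coercive without changing the iterates.

**Remark:** The instances depend on the tuning. The bounds concern the average over the run, or equivalently a uniformly sampled iterate, and do not apply to the best iterate. The arithmetic condition on $\kappa$ covers all floating-point parameters. Only Appendix D.6 uses this condition or needs more than three dimensions.

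### 4.2 The hard instances

In our instances, one direction gains height while another approaches the boundary of the box. At the boundary, that height becomes a steep cliff, which weight decay prevents Lion from descending.

Let $D=\lfloor d/3\rfloor$. Take two disjoint blocks of $D$ coordinates, and let $y$ and $z$ be their sums divided by $\sqrt D$. Let $w_1,\dots,w_k$ be further coordinates. All sample functions depend only on the orthonormal coordinates $(y,z,w)$. The entries within each block then remain equal, so $(y,z)$ follows Algorithm 1 with parameters $\eta\sqrt D$ and $\lambda/\sqrt D$. *In this subsection and in Appendices C and D, $\eta$ and $\lambda$ denote these rescaled values.* The values of $q$ and $\kappa$ are unchanged, and

$$\|\nabla f\|_1\ge\sqrt D\,|\partial_yf|.\tag{3}$$

Let $R=1/\lambda$, $K=\lfloor1/(200q)\rfloor$ and $\mathcal T=\{T-K,\dots,T\}$. Let $\rho(a)=(1-\cos a)/2$ on $[0,\pi]$, extended by $0$ on the left and by $1$ on the right. The objective is

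$$f=h(z)\phi(y)+\iota P(y,z,w),\qquad \phi(y)=1-\rho\Big(\frac\pi2+\frac{y-R}{W}\Big).\tag{4}$$

Here $W>0$ is the width of the cliff, $P$ is smooth with compact support, and $\iota>0$ is chosen last and is very small. A sample function is $f$ plus a random function, whose gradient we call the noise.

Let $\mathcal S$ be the finite set of points reachable in at most $T$ steps with arbitrary signs. On $\mathcal S$, we always require that $\partial_yP=-1$ and that the noise has no $y$-component.

**Definition 1.** A height $H>0$ is *climbable* if there is a function $h$ with $0\le h\lesssim H$, $h(0)\lesssim1$ and an $\mathcal O(1)$-Lipschitz derivative that has the following property. For every $W>0$, one can choose $P$ and, for all small enough $\iota$, mean-zero noise of variance $\mathcal O(1)$ such that

$$\mathbb E\,h(z_t)\gtrsim H\quad\text{for all }t\in\mathcal T.$$

For Lion-VR, the noise must also be $\mathcal O(1)$-Lipschitz in mean square. A slope $\delta$ is *climbable* if the height $\delta R$ is.

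**Lemma 2.** *Under Condition 1, the slope $\max\{(q/n)^\alpha,q^{1/2}\}$ is climbable for every tuning.*

The proof uses the six mechanisms below. Each of the last three is used only when the applicable earlier ones give too small a slope.

| Source of ascent | Slope | Method |
|---|---|---|
| Finite step size | $\eta$ | both |
| Skewed noise in $m_t$ | $\sqrt{\beta_2/n}$ | both |
| Skewed noise in $v_t$ | $\beta_1/\sqrt n$ | both |
| A STORM correction that is noiseless on uphill steps | $\sqrt{\eta/n}$ | Lion-VR |
| Initial momentum | $\min\{1,q/\beta_2\}$ | Lion |
| Momentum collected in valleys and spent on hills | $(q/n)^{1/4}$ | Lion |

## 5 Tolerating larger weight decay

With constant $\lambda$, the distance to the boundary can shrink geometrically. A slowly growing box prevents this.

**Theorem 4.** *Let $\theta\in(0,1]$ and $0<\eta\lambda\le1$. With tuning (2) and decay parameter $\lambda_t=\lambda/(1+\theta t/T)$, Algorithm 1 ensures*

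$$\mathcal E_T=\mathcal O\big(\sqrt d\,(1+\kappa/\theta)\,\varepsilon\big),\qquad\kappa=\eta\lambda T.$$

**Remark:** Take $n=1$ and $\kappa=\log T$. With constant decay, Lion fails to converge in the worst case for every tuning. With $\theta=0.01$, it has rate $\mathcal O(\sqrt d\,T^{-1/4}\log T)$.

Next, we consider the communication-efficient Lion of Jiang and Zhang (2025). For $\|v\|_\infty\le G$, let $S_G(v)\in\{\pm1\}^d$ be a random vector with mean $v/G$. Each node computes its own Lion estimator $v_t^j$, and the update is

$$x_{t+1}=x_t-\eta\Big(S_1\Big(\frac1n\sum_{j=1}^nS_G(v_t^j)\Big)+\lambda x_t\Big),\qquad x_1=0.\tag{5}$$

**Theorem 5.** *Suppose also that $\|\nabla f_j(x;\xi)\|_\infty\le G$ and $\lambda\le\min\{L/G,1/\eta\}$. Then update (5) ensures*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le(1+\kappa)\Big(\frac{4G\Delta_f}{\eta T}+16GL\eta d+2\mathcal B\Big),$$

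*where $\mathcal B=\frac{(1-\beta_1)^2}{T}\sum_{t=2}^T\mathbb E\|m_{t-1}-\nabla f(x_t)\|^2$.*

**Remark:** With $\beta_1=1$ and $\eta=(dT)^{-1/2}$, the average Euclidean gradient norm is $\mathcal O(\sqrt{1+\kappa}\,(d/T)^{1/4})$. The earlier analysis of (5) requires $\kappa\le\sqrt{\eta L/G}$. Here the mean update is linear in $v_t$, so weight decay acts as a ridge penalty, in line with the framework of Chen et al. (2024).

## 6 Conclusion

Constant weight decay multiplies the worst-case rates of Lion and Lion-VR by $e^\kappa$, up to a factor $\mathcal O(\kappa)$. Convergence therefore ends at $\kappa_*=\min\{\alpha\log(nT),\frac12\log T\}$. A slight decrease of $\lambda$ over the run, or unbiased signs, makes the dependence on $\kappa$ polynomial. We have not closed the remaining factor $\kappa$, and we do not claim that Theorems 4 and 5 are tight.

## References

- A. Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.
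- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- L. Chen, B. Liu, K. Liang and Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.
- L. Chen et al. Cautious weight decay. arXiv:2510.12402, 2025.
- X. Chen et al. Symbolic discovery of optimization algorithms. *NeurIPS*, 2023.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- A. Defazio. Why gradients rapidly increase near the end of training. arXiv preprint, 2025.
- Y. Dong, H. Li and Z. Lin. Convergence rate analysis of LION. arXiv preprint, 2024.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
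- W. Jiang, Z. Li and L. Zhang. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.
- W. Jiang and L. Zhang. Convergence analysis of the Lion optimizer in centralized and distributed settings. arXiv:2508.12327, 2025.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- M.-E. Sfyraki and J.-K. Wang. Lions and Muons: Optimization via stochastic Frank–Wolfe. arXiv preprint, 2025.
- H. Tao, D. Yu, D. Zou and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
- D. Yu, H. Tao, Y. Wan, L. Luo and L. Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.

## Appendix A. Proof of Lemma 1

We follow the descent argument of Jiang and Zhang (2025), and unroll the errors as in Cutkosky and Mehta (2020). Write $g_t=\nabla f(x_t)$, $e_t=m_t-g_t$ and $\bar\eta=\eta\sqrt d$.

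The hypothesis gives $\|x_{t+1}-x_t\|\le2\bar\eta$. Since $\langle g,\operatorname{sign}(v)\rangle\ge\|g\|_1-2\|v-g\|_1$, smoothness yields

$$f(x_{t+1})\le f(x_t)-\eta\mu\|g_t\|_1+2\bar\eta\|v_t-g_t\|+2L\bar\eta^2 .$$

Summing over $t$,

$$\mathcal E_T\le\frac{\sqrt d}\mu\Big(\frac{\Delta_f}{\bar\eta T}+2L\bar\eta+\frac2T\sum_{t=1}^T\mathbb E\|v_t-g_t\|\Big).\tag{6}$$

We have $\mathbb E\|v_1-g_1\|\le\sigma/\sqrt n$. For $t\ge2$,

$$\mathbb E\|v_t-g_t\|\le\mathbb E\|e_{t-1}\|+2L\bar\eta+\beta_1\sigma/\sqrt n,$$

$$e_t=(1-\beta_2)e_{t-1}+\beta_2(\hat g_t(x_t)-g_t)+(1-\beta_2)(\chi_2c_t-g_t+g_{t-1}).$$

The middle term of the recursion is a martingale difference with second moment at most $\beta_2^2\sigma^2/n$. For Lion, the last term has norm at most $2L\bar\eta$. For Lion-VR, it is a martingale difference with second moment at most $4L^2\bar\eta^2/n$. Hence

$$\mathbb E\|e_t\|\le\frac{(1-\beta_2)^{t-1}\sigma}{\sqrt n}+\sigma\sqrt{\frac{\beta_2}n}+\begin{cases}2L\bar\eta/\beta_2&\text{for Lion},\\ 2L\bar\eta/\sqrt{n\beta_2}&\text{for Lion-VR}.\end{cases}$$

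Under (2), each of $1/(\bar\eta T)$, $\bar\eta$, $\beta_1/\sqrt n$, $\sqrt{\beta_2/n}$ and $1/(\beta_2T)$ is at most $\varepsilon$. So is $\bar\eta/\beta_2$ for Lion, and so is $\bar\eta/\sqrt{n\beta_2}$ for Lion-VR. Substituting into (6) proves the lemma. ∎

## Appendix B. Proof of Theorem 1

The update gives $1-\lambda\|x_{t+1}\|_\infty\ge(1-q)(1-\lambda\|x_t\|_\infty)$. Since $q\le1/2$ and $q^2T\le1/4$,

$$1-\lambda\|x_t\|_\infty\ge(1-q)^T\ge e^{-qT-q^2T}\ge e^{-\kappa-1/4}.$$

Now apply Lemma 1. ∎

## Appendix C. Proofs of Theorems 2 and 3

Call a step with sign $-1$ a *right step*, and one with sign $+1$ a *left step*. A coordinate that takes only right steps follows

$$r_t=R\big(1-(1-q)^{t-1}\big).$$

In a noiseless coordinate, $v_t$ is a convex combination of current and past partial derivatives, for all variants of Algorithm 1. On $\mathcal S$ we have $\partial_yf=h\phi'-\iota<0$. Therefore $y_t=r_t$ and $\phi(y_t)\in[1/2,1]$. Moreover,

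$$|\partial_yf(x_t)|\ge\frac{h(z_t)}{4W}\qquad\text{whenever }R-r_t\le W.\tag{7}$$

Let $H$ be climbable and let $W\ge\sqrt H$. As $h$ is nonnegative with an $\mathcal O(1)$-Lipschitz derivative, $|h'|\lesssim\sqrt H$. The second derivatives of $h\phi$ are thus $\mathcal O(H/W^2)$, $\mathcal O(\sqrt H/W)$ and $\mathcal O(1)$ almost everywhere. For small $\iota$, the required assumptions hold with $L,\sigma,\Delta_f\lesssim1$. Dividing all sample functions by an absolute constant makes these three quantities at most $1$, and leaves the iterates unchanged.

Take $W=\max\{2e^{-\kappa}R,\sqrt H\}$. For $t\in\mathcal T$, we have $R-r_t\le Re^{-q(T-K-1)}\le W$. Also $|\mathcal T|/T\ge1/(200\kappa)$. By (3) and (7),

$$\mathcal E_T\gtrsim\frac{\sqrt d}\kappa\min\Big\{\frac{e^\kappa H}R,\sqrt H\Big\}.\tag{8}$$

The height $1$ is climbable, with $h\equiv1$. Since $q\ge1/(2T)$, Lemma 2 then provides a climbable $H\gtrsim\max\{1,\varepsilon R\}$. Inserting it into (8) proves Theorem 2.

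For Theorem 3, let $\bar\kappa=(\kappa+\kappa_*)/2$. If $R\ge e^{\bar\kappa}$, the minimum in (8) is $\gtrsim e^{(\kappa-\kappa_*)/4}\ge(\kappa-\kappa_*)/4$, as required.

If $R<e^{\bar\kappa}$, use $h\equiv1$ and $W=1$ instead. By (7), $|\partial_yf(x_t)|\ge1/4$ whenever $q(t-1)\ge\bar\kappa$. The fraction of such times is at least

$$1-\frac{\bar\kappa}\kappa-\frac1T\ge\frac{\kappa-\kappa_*}{4\kappa}.$$

Together with (3), this proves Theorem 3. ∎

## Appendix D. Proof of Lemma 2

Here $v_t$ and $m_t$ denote $z$-components. Components of $\nabla P$ that we do not specify are zero on $\mathcal S$, and there is no noise unless we introduce it. Let $N=\lfloor1/(4q)\rfloor$ and $t_0=T-N$, so that $t_0\ge N$. We begin with five facts.

**Scaling.** Multiplying $h$, $P$ and the noise by a common positive factor does not change the iterates. Hence any slope at most a constant times a climbable slope is climbable. Every slope $\delta\le\lambda$ is climbable with a constant $h$.

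**Prescribing gradients.** Given vectors $\omega(x')$ for $x'\in\mathcal S$, there is a smooth, compactly supported function whose gradient equals $\omega$ on $\mathcal S$ and has norm $\lesssim\max\|\omega\|$ everywhere. To obtain it, multiply each linear function $\langle\omega(x'),x-x'\rangle$ by a radial cutoff around $x'$, with disjoint supports, and add the results.

**Ramps.** For $\lambda\le\delta\le1$ and $z_*\ge0$, let

$$h(z)=\delta R\,\rho\big((z-z_*)/R\big).\tag{9}$$

Then $h(0)=0$, $0\le h'\le\delta/2$ and $|h''|\le1$. Since $z_t\le R$, a bound $\mathbb E[z_t-z_*]\ge cR$ implies $\Pr(z_t-z_*\ge cR/2)\ge c/2$. For an absolute constant $c>0$, it therefore implies $\mathbb Eh(z_t)\gtrsim\delta R$.

For $z_*=0$, such a bound holds on $\mathcal T$ provided that

$$\Pr(v_s\ge0)\le0.1\qquad\text{for all }s>0.07/q.\tag{10}$$

Indeed, $\lambda z_t=-q\sum_{s<t}(1-q)^{t-1-s}\operatorname{sign}(v_s)$, and $q(t-1)\ge0.49$ on $\mathcal T$. Thus $\mathbb E\lambda z_t\ge0.8(1-e^{-0.49})-0.14>0.1$.

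**Momentum weights.** Let $a_{1,1}=1$. For $t\ge2$ and $1<s<t$, let

$$a_{t,1}=(1-\beta_1)(1-\beta_2)^{t-2},\qquad a_{t,s}=(1-\beta_1)\beta_2(1-\beta_2)^{t-1-s},\qquad a_{t,t}=\beta_1 .$$

These weights sum to one, and for Lion they express $v_t$ in terms of the observed gradients. Suppose that the averaged noise $\zeta_s$ does not depend on the position. It then cancels in $c_t$, so for all variants and the ramp (9),

$$v_t\le\frac\delta2+\sum_{s\le t}a_{t,s}\zeta_s.\tag{11}$$

**Counting right steps.** Define $u(z)=\log(1-\lambda z)/\log(1-q)$ on $[0,R/2]$, and extend it by constants. On this interval, $0<u'\le2/\eta$ and a right step increases $u$ by exactly one.

### D.1 The slope $\eta$

Let $h(0)=0$. Let $h'=\eta(1-\cos2\pi u)$ on $[0,r_N]$, and $h'=0$ elsewhere. Then $h'$ is $4\pi$-Lipschitz and vanishes at every $r_t$. With $\partial_zP=-1$ on $\mathcal S$, we obtain $z_t=r_t$. For $t\in\mathcal T$,

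$$2\eta R\ge h(z_t)=h(r_N)\ge\eta^2(N-1)/2\gtrsim\eta R.$$

Thus $\eta$ is climbable. So is $\sqrt q$, because $\sqrt q\le\max\{\eta,\lambda\}$.

### D.2 The slope $\sqrt{\beta_2/n}$

Let $\delta=\sqrt{\beta_2/n}$. By scaling and D.1, we may assume that $\delta\ge\lambda$ and $\beta_2\ge100q$. Use (9) with $z_*=0$, and let $p=\beta_2/100$.

Node $j$ adds $\delta(nJ^j/p-1)z$ to $f$, where $J^j$ is Poisson with mean $p/n$. This noise has variance $100$. The averaged noise is $\zeta_s=\delta(J_s/p-1)$, where $J_s$ is Poisson with mean $p$ for $s\ge2$, and $J_1$ is an average of such variables.

By (11), $v_t\ge0$ implies $\sum_sa_{t,s}J_s/p\ge1/2$. Let $\ell=\lceil5/\beta_2\rceil$ and $t\ge\ell+2$. The probability that some $J_s$ with $t-\ell\le s\le t$ is nonzero is at most $(\ell+1)p\le0.07$. The earlier indices have total weight at most $e^{-5}$. Markov's inequality gives

$$\Pr(v_t\ge0)\le0.07+2e^{-5}<0.1.$$

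Since $\ell+1\le7/\beta_2\le0.07/q$, condition (10) holds.

### D.3 The slope $\beta_1/\sqrt n$

Let $\delta=\beta_1/\sqrt n$. By scaling and D.2, we may assume that $\delta\ge\lambda$ and $\beta_1\ge40\sqrt{\beta_2}$. Use the construction of D.2 with $p=1/20$ and node noise $n^{-1/2}(nJ^j/p-1)$, which has variance $20$.

A Poisson variable is at most its mean with probability bounded below by an absolute constant. For bounded means this follows from the mass at zero, and for large means from the central limit theorem. As $h\ge0$, it suffices to verify (10) conditionally on $\zeta_1\le0$.

Let $Y_t=\sum_{1<s<t}a_{t,s}\zeta_s$, which has mean zero and variance at most $20\beta_2/n$. If $t\ge2$ and $J_t=0$, then (11) gives $v_t\le-\delta/2+Y_t$. By Chebyshev's inequality,

$$\Pr(v_t\ge0\mid\zeta_1\le0)\le0.05+80\beta_2/\beta_1^2\le0.1 .$$

### D.4 The slope $\sqrt{\eta/n}$ for Lion-VR

Assume that $\beta_1\le1/2$ and $\beta_2\le\eta\le q^{1/3}$. Let $\Lambda=\sqrt{\eta/n}$, $\varsigma=\eta/\sqrt n$ and $\delta=c_1\Lambda$. The small absolute constant $c_1$ is fixed before $q_0$. We may assume that $\delta\ge\lambda$, which implies $q\le\eta$.

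**The instance.** Let $t_1=T-2K$, and use (9) with $z_*=r_{t_1-t_0+1}$. Set $\partial_zP=-1$ at the points of $\mathcal S$ with $y\ge r_{t_0}$. Define

$$\psi(z)=\eta\big(\cos2\pi u(z)-1,\ \sin2\pi u(z)\big).$$

Node $j$ adds $\int_0^z\langle\xi^j,\psi(a)\rangle\,da$ to $f$, where $\xi^j$ is a standard Gaussian vector in $\mathbb R^2$. Since $\|\psi\|\le2\eta$ and $\psi$ is $4\pi$-Lipschitz, this noise is admissible.

The noise vanishes where $u$ is an integer. Hence $z_t=0$ up to time $t_0$, after which the iterates take right steps until $z_{t_1}=z_*$. Also, $e_t=m_t-\partial_zf(x_t)$ vanishes for $t\le t_1$.

**The error recursion.** We have $\lambda z_*=1-e^{-0.24}+\mathcal O(q)$, and each step changes $\lambda z$ by at most $2q$. Thus $\lambda z_t\in[0.19,0.24]$ for $t_1\le t\le T$.

In this range, a right step leaves $\psi$ unchanged. A step with sign $s\in\{0,1\}$ changes $u$ by

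$$-(1+\mathcal O(q))\,\frac{s+\lambda z}{1-\lambda z}.$$

The fraction lies in $[0.23,0.32]\cup[1.46,1.64]$. The change is therefore at distance at least $1/6$ from the integers, so $\psi$ changes by at least $\eta$ in norm.

With independent standard Gaussian vectors $\xi_t$, the error satisfies

$$e_{t+1}=(1-\beta_2)e_t+I_{t+1},\qquad I_{t+1}=n^{-1/2}\big\langle\xi_{t+1},\psi(z_{t+1})-(1-\beta_2)\psi(z_t)\big\rangle .$$

Given the past, $I_{t+1}$ is a centered Gaussian. Its standard deviation is at most $2\beta_2\varsigma$ if $v_t<0$, and lies in $[\varsigma/2,4\varsigma]$ if $v_t\ge0$.

**The error stays small.** Let $\Xi=\max_{t_1\le t\le T}\|\xi_t\|$. For either value of $\chi_1$,

$$v_t\le\delta/2+(1-\beta_1)e_{t-1}+2\varsigma\Xi .$$

If $v_t\ge0$, then $e_{t-1}\ge-\delta-4\varsigma\Xi$, and so $e_{t+1}\ge-\delta-12\varsigma\Xi$. If $v_t<0$, then $e_{t+1}\ge(1-\beta_2)e_t-2\beta_2\varsigma\Xi$. By induction, $e_t\ge-\delta-12\varsigma\Xi$ for $t_1\le t\le T$.

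Now $\mathbb Ee_t=0$ and $\varsigma\,\mathbb E\Xi\lesssim\Lambda q^{1/6}\sqrt{\log(1/q)}$. For small $q_0$, it follows that

$$\mathbb E|e_t|\le2\delta+24\varsigma\,\mathbb E\Xi\le3c_1\Lambda.\tag{12}$$

**Most steps go right.** The function $V(e)=\sqrt{\Lambda^2+e^2}-\Lambda$ is convex and $1$-Lipschitz, with $0\le V(e)\le|e|$. Moreover, $V''\ge1/(12\Lambda)$ on $[-2\Lambda,2\Lambda]$. Since $4\varsigma\le\Lambda$ and $\varsigma^2/\Lambda=\eta\Lambda$, Taylor's formula gives an absolute constant $c>0$ such that

$$\mathbb EV(e_{t+1})\ge\mathbb EV(e_t)-\beta_2\mathbb E|e_t|+c\,\eta\Lambda\Pr(v_t\ge0,\ |e_t|\le\Lambda).$$

Sum this inequality, and apply (12) and Markov's inequality. Using $\beta_2\le\eta$ and $1/\eta\le1/q\lesssim K$, we obtain

$$\sum_{t=t_1}^{T-1}\Pr(v_t\ge0)\le\frac{3c_1(1+2K\beta_2)}{c\,\eta}+6c_1K\lesssim c_1K.$$

Choose $c_1$ so that this sum is at most $K/10$. A right step gains at least $3\eta/4$, and any other step loses at most $5\eta/4$. For $t\in\mathcal T$, we conclude that

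$$\mathbb E[z_t-z_*]\ge\tfrac34\eta K-\tfrac15\eta K\gtrsim R.$$

Thus $\sqrt{\eta/n}$ is climbable.

### D.5 The slope $\min\{1,q/\beta_2\}$ for Lion

Assume that $\beta_1\le1/2$. The target height is $H=\min\{R,\eta/\beta_2\}$, and we may assume that $H\ge1$. Set $\partial_zP=-1$ on $\mathcal S$, and let

$$h(z)=1-\rho(z+\pi/2)+\tfrac H{50}\,\rho(4\pi z/H).$$

Then $h'(0)=-1/2$, $h'<1/7$ everywhere, and $h'\le0$ on $[H/4,\infty)$. In particular, $v_1<0$.

Suppose that $z_s=r_s$ for $s\le t$, where $t\ge2$. Call an index $s\ge2$ *early* if $r_s<H/4$. Such an index satisfies $s-1<H/(2\eta)\le1/(2\beta_2)$, and so $(1-\beta_2)^{s-1}\ge1/2$.

Each early $s<t$ therefore has $a_{t,s}\le2\beta_2a_{t,1}$, and these weights sum to at most $a_{t,1}$. If $t$ itself is early, then $a_{t,1}\ge1/4$, so $a_{t,t}\le2a_{t,1}$. As $\phi$ is nonincreasing,

$$v_t\le\phi(0)\,a_{t,1}\big(\tfrac37-\tfrac12\big)-\iota<0.$$

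By induction, $z_t=r_t$ for all $t$. On $\mathcal T$ we have $r_t\ge R/4$, which gives $h(z_t)\ge H/50$.

### D.6 The slope $(q/n)^{1/4}$ for Lion

Let $\delta=(q/n)^{1/4}$, $\tau=1/(n\delta^2)=(nq)^{-1/2}$ and $c_0=10^{-11}$. Assume that

$$nq\le1,\qquad\max\{\eta,\lambda\}\le\delta,\qquad q/\delta\le\beta_2\le c_0n\delta^2,\qquad\beta_1\le c_0\sqrt n\,\delta.\tag{13}$$

Define

$$\Gamma=\frac{\beta_1}{(1-\beta_1)\beta_2},\qquad\ell=\lceil\max\{\Gamma,\tau\}\rceil,\qquad p=\frac1{1000\tau}.$$

By (13), $1\le\tau\le q^{-1/2}$ and $\Gamma\le2c_0q^{-1/2}$. Consequently,

$$\beta_2\ell\le4c_0,\qquad\ell\le2q^{-1/2},\qquad\delta\eta\ell\le2,\qquad\frac{\delta}{\eta\ell}\le\frac\lambda\delta\le1.\tag{14}$$

We first define a staircase and an auxiliary process that climbs it. We then construct an oracle under which Lion follows this process.

**The staircase.** Let $\vartheta$ be the $20$-periodic piecewise linear function with values $0,-2,-2,2,2,0$ at the points $0,1,7,9,19,20$. Let $h(0)=14\delta\eta\ell$. Let $h'(z)=\delta\,\vartheta(z/(\eta\ell))$ between $0$ and the first multiple of $20\eta\ell$ above $R$, and $h'=0$ elsewhere.

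Each period raises $h$ by $8\delta\eta\ell$. Within a period, $h$ falls at most $14\delta\eta\ell$ below its starting value. By (14), $h$ satisfies the bounds in Definition 1 with $H=\delta R$.

Let $A_i=(20i+3)\eta\ell$, and call $[A_i-2\eta\ell,A_i+4\eta\ell]$ the $i$-th *valley*. The normalized derivative $\gamma_t=\phi(r_t)h'(z_t)/\delta$ lies in $[-2,2]$, and it is at most $-1$ in a valley.

**The auxiliary process.** Start with $z_{t_0}=0$ and $Q_{t_0-1}=0$. The variable $Q_t$ represents stored rightward momentum. Let $J_t$ be independent binomial variables with parameters $(n,p/n)$. At time $t$, choose a number $b_t$ and a preferred direction from the past, and set

$$X_t=b_t-(b_t-\gamma_t)J_t/p,\qquad Q_t=(1-\beta_2)Q_{t-1}-X_t.$$

The conditional mean of $X_t$ is $\gamma_t$. The process steps right if $\Gamma X_t<Q_{t-1}$, left if $\Gamma X_t>Q_{t-1}$, and in the preferred direction in a tie. For $i=0,1,\dots$, it alternates between two phases.

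- *Flight $i$* lasts while $z_t<A_i$. We take $b_t=\gamma_t$ and prefer right.
- *Wait $i$* lasts while $Q_{t-1}<100\ell$, and may be empty. If $z_t<A_i$, we take $b_t=0$ and prefer right. Otherwise, we take $b_t=\min\{200,(1-\beta_2)Q_{t-1}\}$ and prefer left.

**Claim.** *Up to time $T$, we have $Q_t\ge0$, and each flight consists of at most $30\ell$ right steps. All positions of wait $i$, including its endpoint, lie in $[A_i-2\eta,A_i+(\ell+2)\eta]$, and hence in valley $i$.*

We prove the claim by induction on time. As $0\le z_t\le\eta N\le R/4$, right steps have length in $[3\eta/4,\eta]$, and left steps have length in $[\eta,5\eta/4]$.

In flight $0$, we have $X_t\le0$, so $Q_t\ge0$ and all steps go right. There are at most $4\ell$ of them. A later flight starts with $Q\ge100\ell$ and must cover a distance of at most $22\eta\ell$. During its first $30\ell$ steps,

$$Q\ge(1-30\beta_2\ell)\,100\ell-60\ell\ge2\ell\ge\Gamma X_t.$$

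These steps therefore go right, and they suffice to finish the flight.

In a wait, $b_t-\gamma_t\ge1$, so

$$Q_t\ge\max\{0,Q_{t-1}-201\}+J_t/p.\tag{15}$$

Steps from below $A_i$ have $X_t\le0$ and go right. This proves the lower bound on the position. Every entry into $[A_i,\infty)$ lands below $A_i+\eta$. For the upper bound, we distinguish two cases.

*Case $\Gamma\le2\tau$.* Here $\ell\le3\tau$, so by (15) the first nonzero $J_t$ ends the wait. Before that, $Q$ does not increase. Each step from $z_t\ge A_i$ lowers it by at least $200$ or sets it to zero. Thus at most $\ell$ such steps have $Q_{t-1}>0$. The others are ties and go left. Including the final step, the position is at most $A_i+(\ell+2)\eta$.

*Case $\Gamma>2\tau$.* Here $\ell\le2\Gamma$ and $\Gamma(1-\beta_2)\ge1$. Hence $\Gamma b_t\ge Q_{t-1}$ whenever $z_t\ge A_i$, and such a step goes left unless $J_t\ge1$. Suppose that the wait continues at $z_t\ge A_i$, with $j$ right steps and $l$ left steps since the last entry into $[A_i,\infty)$. The step lengths imply $l\le j$. By (15),

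$$100\ell>Q_{t-1}\ge1000j-201(j+l)\ge598j.$$

Thus $j\le\ell$ and $z_{t+1}\le A_i+(\ell+2)\eta$. This proves the claim.

**The process climbs at a constant rate.** Let $F=10^9\ell$ and $\Phi_t=\min\{Q_t,F\}$. In a waiting step, the conditional mean of $Q_t-Q_{t-1}$ is at least $1-100\beta_2\ell$. Also $Q_t\le100\ell+202J_t/p$, and $\mathbb E(J_t/p)^2\le2/p\le2000\ell$. The conditional mean of the excess $\max\{Q_t-F,0\}$ is therefore at most

$$\frac{202^2\cdot2000\ell}{F-100\ell}<0.1.$$

So a waiting step raises $\Phi$ by at least $1/2$ in conditional expectation. A flight step lowers it by at most $2+\beta_2F\le3$.

Fix $t\in\mathcal T$, and let $U$ be the number of flight steps before time $t$. Then

$$F\ge\tfrac12(t-t_0-\mathbb EU)-3\,\mathbb EU.$$

Since $t-t_0\ge0.24/q$ and $F\lesssim q^{-1/2}$, we obtain $\mathbb EU\ge1/(40q)$. At least $U/(30\ell)-1$ flights are complete by time $t$, so

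$$h(z_t)\ge8\delta\eta\ell\Big(\frac U{30\ell}-2\Big)\ge\delta\eta\Big(\frac U4-16\ell\Big).\tag{16}$$

**The iterate records the history.** The choice of $b_t$ depends on the past, whereas an oracle sees only the current point. We store the past in $w_1,\dots,w_k$.

Call a history $(J_{t_0},\dots,J_{t-1})$ *good* if all its entries are at most $k$. Associate with it the point $(r_t,z_t,w)\in\mathcal S$, where $w_i$ has used sign $0$ before time $t_0$ and $\operatorname{sign}(J_s-i+1/2)$ at each time $s\ge t_0$.

Distinct good histories give distinct points. Indeed, $r_t$ determines the length of the history. Two different good histories of equal length give some $w_i$ two different sign sequences. Equality of the resulting positions would make $1-q$ a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Such a polynomial has no transcendental root and no rational root in $(0,1)$. This contradicts Condition 1.

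**The oracle.** Let $\Omega=2(n+1)/\beta_1$. Let $o_t=-1$ when the preferred direction is right, and $o_t=1$ otherwise. The sample of node $j$ is a Bernoulli variable $J^j$ with mean $p/n$, and $J_t$ is the sum of these samples at time $t$. At the point associated with a good history, node $j$ reports

$$\delta\Big(b_t-(b_t-\gamma_t)\frac{nJ^j}p\Big)+\iota\Omega^to_t\quad\text{in }z,\qquad\iota\Omega^t\Big(nJ^j-i+\frac12\Big)\quad\text{in }w_i.$$

The means agree with (4) if we prescribe $\partial_zP=\Omega^to_t$ and $\partial_{w_i}P=\Omega^t(p-i+1/2)$ at these points.

The deviation from the mean is $(nJ^j-p)\omega$, where the vector $\omega$ depends only on the point. For small $\iota$, we have $\|\omega\|\le203\delta/p$. Set $\omega=0$ on the rest of $\mathcal S$, and choose a function $P_1$ with these prescribed gradients. The sample function $f+(nJ^j-p)P_1$ then produces the reports above. Its noise has mean zero, and its variance is $\lesssim n\delta^2/p=1000$ everywhere.

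**Lion follows the process.** Before time $t_0$, the $z$- and $w$-components of all reports vanish. Afterwards, along a good history,

$$v_t=(1-\beta_1)\beta_2\delta\,(\Gamma X_t-Q_{t-1})+\iota\sum_{s=t_0}^ta_{t,s}\Omega^so_s.$$

By the choice of $\Omega$, the newest term determines the sign of the last sum. It also determines the sign of the estimator in each coordinate $w_i$. There are finitely many histories, so for small $\iota$ the last sum matters only in ties. By induction, Lion coincides with the auxiliary process as long as the history is good.

If $k=n$, every history is good. Otherwise, a bad history has probability at most $Tp^{k+1}\le1/T\le2q$. Since $U\le1/(4q)$ and $h\ge0$, inequality (16) shows that the iterates of Lion satisfy

$$\mathbb Eh(z_t)\ge\delta\eta\Big(\frac1{160q}-\frac18-16\ell\Big)\gtrsim\delta R\qquad(t\in\mathcal T).$$

Thus $\delta$ is climbable under (13).

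### D.7 Combining the constructions

The slope $\sqrt q$ is climbable by D.1. It remains to treat $(q/n)^\alpha$.

*Lion-VR.* If $\eta\ge q^{1/3}$, then D.1 suffices. Otherwise, the slope $\sqrt{\eta/n}$ is climbable: by D.2 if $\beta_2\ge\eta$, by D.3 if $\beta_1\ge1/2$, and by D.4 in the remaining case. Since $\lambda\cdot(\eta/n)=q/n$, we have

$$\max\{\lambda,\sqrt{\eta/n}\}\ge(q/n)^{1/3}.$$

*Lion.* Let $\delta=(q/n)^{1/4}$. If $nq>1$, then $\delta\le\sqrt q$, and we are done. If $\max\{\eta,\lambda\}>\delta$, we use D.1 or a constant $h$. If $\beta_2>c_0n\delta^2$, we use D.2, and if $\beta_1>c_0\sqrt n\,\delta$, we use D.3. If none of these applies, then $\beta_1\le1/2$, and D.5 covers the case $\beta_2<q/\delta$. The only remaining case is (13), which is covered by D.6. ∎
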